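\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Vmax}{V_2^{\max}}

\title{A Short Proof of Network Consensus in the Wasserstein Space over Multi-Dimensional Euclidean Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Wasserstein consensus protocol, each agent of a time-varying network repeatedly replaces its probability measure on $\bR^d$ by a barycenter of its neighbors' measures. Jung and Jung proved that the agents approach a common limit in every dimension, using a Wasserstein Jensen inequality of Kim and Pass and a compactness argument. We give a short, elementary proof. A single estimate bounds squared distances between earlier and later states by the drop in the largest second moment, and completeness then supplies the limit. The argument also proves more: convergence holds in $W_2$ for all initial measures with finite second moments, without absolute continuity and without a bound on the time between communications.
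\end{abstract}

\section{Introduction}

The \emph{consensus problem} asks whether agents who average their states with those of their neighbors come to agree. For real-valued states, the basic model is that of DeGroot \cite{DeGroot}. Convergence on time-varying networks was established in \cite{JLM,Tsitsiklis}, assuming connectivity over time windows of bounded length. When the links are undirected, no bound on the windows is needed \cite{HB,Lorenz,Moreau}.

The question makes sense in any space with a notion of average, such as a Hadamard space \cite{Grohs}. For probability measures, an average adapted to optimal transport is the \emph{Wasserstein barycenter} of Agueh and Carlier \cite{AC}. Bishop and Doucet \cite{BD} introduced the corresponding protocol and proved its convergence for measures on the line. Cisneros-Velarde and Bullo \cite{CB} studied a randomized pairwise version.

For $d>1$, the squared Wasserstein distance to a fixed measure is not geodesically convex, so the one-dimensional argument breaks down. Jung and Jung \cite{JJ} overcame this for absolutely continuous initial measures, and theirs is the only earlier proof of this result that we know. Starting from the Jensen inequality of Kim and Pass \cite{KP}, they first show that the integrals of suitable convex functions reach consensus. They then add up one-step estimates along paths in the network to show that the agents approach one another. Finally, they extract subsequential limits by Prokhorov's theorem and identify them with smooth test functions. This gives a limit in $W_p$ for $p<2$, and in $W_2$ when a higher moment is finite.

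We replace these three stages by one estimate. Let $V_2(\mu)$ be the second moment of $\mu$. For any reference measure $\nu$, the functional
\begin{equation}\label{eq:F}
F_\nu(\mu)=V_2(\mu)-W_2^2(\mu,\nu)
\end{equation}
satisfies Jensen's inequality at barycenters, essentially because $|x|^2-|x-z|^2$ is affine in $x$. We iterate this inequality from time $t$ to time $s$, and then \emph{take $\nu$ to be a state at the final time $s$}. The result is a Cauchy estimate that yields agreement and convergence together, with no subsequences or test functions.

The use of a Jensen inequality for this protocol, and of the largest second moment as a Lyapunov function, is due to \cite{JJ}. Our two lemmas are also known in substance; we prove both in full and give their sources where they appear. The choice of reference measure has a precedent in Wiesel and Zhang \cite[Corollary 2.4]{WZ}, who use it to bound $W_2^2$ by a difference of second moments for two measures in convex order. The last step follows the classical proof that a square-integrable reverse martingale converges in $L^2$. Our contribution is to combine these ideas into the estimate \eqref{eq:key} for the network.

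Section~\ref{sec:pre} describes the protocol and states the results. Section~\ref{sec:aux} proves the inequality for $F_\nu$, Section~\ref{sec:proof} proves convergence, and Section~\ref{sec:conclusion} concludes.

\section{The Consensus Protocol and Main Results}\label{sec:pre}

For $p\ge1$, let $\cP_p(\bR^d)$ be the set of Borel probability measures on $\bR^d$ with finite $p$-th moment. The Wasserstein distance on this set is
\[
W_p(\mu,\nu)=\inf\bigl\{(\bE|X-Y|^p)^{1/p}: X\sim\mu,\ Y\sim\nu\bigr\}.
\]
For $\mu\in\cP_2(\bR^d)$, write $V_2(\mu)=\int|x|^2\,d\mu$. Given finitely many $\mu_j\in\cP_2(\bR^d)$ and weights $\lambda_j\ge0$ with sum $1$, a \emph{barycenter} is any minimizer of
\[
\rho\longmapsto\sum_j\lambda_jW_2^2(\mu_j,\rho),\qquad \rho\in\cP_2(\bR^d).
\]
A minimizer always exists \cite{AC}. We do not need it to be unique.

Let $\cV=\{1,\dots,n\}$ be the set of agents. At each time $t\in\bN_0=\{0,1,\dots\}$ they communicate over an undirected graph $\cG(t)=(\cV,\cE(t))$ with a loop at every vertex. Thus the neighbor sets satisfy $i\in\cN_i(t)$, and $j\in\cN_i(t)$ if and only if $i\in\cN_j(t)$. The weights form a row-stochastic matrix $\mathbf W(t)=[w_{ij}(t)]$, not necessarily symmetric, with $w_{ij}(t)>0$ exactly when $j\in\cN_i(t)$. The protocol is
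\begin{equation}\label{eq:update}
\mu_i(t+1)\in\underset{\rho\in\cP_2(\bR^d)}{\operatorname{argmin}}\ \sum_{j\in\cV}w_{ij}(t)\,W_2^2(\mu_j(t),\rho),
\end{equation}
where any minimizer may be chosen. We make two standing assumptions.
\begin{itemize}
\item[(A1)] There is $\delta\in(0,1)$ such that every positive weight $w_{ij}(t)$ is at least $\delta$.
\item[(A2)] For every $t\in\bN_0$, the graph $\bigl(\cV,\bigcup_{s\ge t}\cE(s)\bigr)$ is connected.
\end{itemize}

\begin{remark}
The setting of \cite{JJ} is the same, except that time is assumed to be partitioned into intervals of bounded length, on each of which the union of the graphs is connected. That assumption implies (A2).
\end{remark}

Set $\Vmax(t)=\max_{i\in\cV}V_2(\mu_i(t))$.

\begin{theorem}\label{thm:main}
Let $\mu_1(0),\dots,\mu_n(0)\in\cP_2(\bR^d)$, and let $\mu_i(t)$ satisfy \eqref{eq:update}. Then $\Vmax(t)$ is nonincreasing, with a limit $\Vmax(\infty)\ge0$, and there is $\mu^*\in\cP_2(\bR^d)$ such that
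\begin{equation}\label{eq:main}
W_2^2(\mu_i(t),\mu^*)\le\delta^{1-n}\bigl(\Vmax(t)-\Vmax(\infty)\bigr)
\qquad\text{for all } i\in\cV,\ t\in\bN_0.
\end{equation}
In particular, $W_2(\mu_i(t),\mu^*)\to0$ as $t\to\infty$ for every $i\in\cV$.
\end{theorem}

\begin{corollary}\label{cor:JJ}
Under the same hypotheses, for all $i,j\in\cV$ and $p\in[1,2]$,
\[
\lim_{t\to\infty}W_2(\mu_i(t),\mu_j(t))=0
\qquad\text{and}\qquad
\lim_{t\to\infty}W_p(\mu_i(t),\mu^*)=0.
\]
\end{corollary}

The corollary contains both main results of \cite{JJ}. Their Theorem 2.3 is the case of absolutely continuous initial measures and $p<2$. Their Theorem 2.4 is the case $p=2$ for absolutely continuous initial measures in $\cP_q(\bR^d)$ with $q>2$.

\section{Auxiliary results}\label{sec:aux}

The proof uses only the following textbook facts about optimal transport; see \cite[Chapter 1, Theorems 4.1 and 6.18]{Villani}.
\begin{itemize}
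\item \emph{Optimal couplings.} The infimum defining $W_2$ is attained.
\item \emph{Gluing.} If probability measures $\gamma_1,\dots,\gamma_m$ on $\bR^d\times\bR^d$ have the same first marginal, there are random vectors $Y,X_1,\dots,X_m$ on one probability space with $(Y,X_j)\sim\gamma_j$ for every $j$. (Draw $Y$, then draw each $X_j$ from the conditional law of $\gamma_j$ given $Y$.)
\item \emph{Completeness.} $(\cP_2(\bR^d),W_2)$ is a complete metric space.
\end{itemize}
Recall from \eqref{eq:F} that $F_\nu(\mu)=V_2(\mu)-W_2^2(\mu,\nu)$.

\begin{lemma}\label{lem:jensen}
Let $\bar\mu$ be a barycenter of $\mu_1,\dots,\mu_n\in\cP_2(\bR^d)$ with weights $\lambda_1,\dots,\lambda_n$. Then
\[
F_\nu(\bar\mu)\le\sum_j\lambda_jF_\nu(\mu_j)\qquad\text{for every }\nu\in\cP_2(\bR^d).
\]
\end{lemma}

\begin{proof}
By gluing, choose $Y\sim\bar\mu$, $Z\sim\nu$ and $X_j\sim\mu_j$ so that $(Y,Z)$ and all the pairs $(Y,X_j)$ are optimal couplings. Let $\rho\in\cP_2(\bR^d)$ be the law of $\bar X=\sum_j\lambda_jX_j$. Expanding $|X_j-Y|^2$ around $\bar X$ gives
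\begin{align*}
\sum_j\lambda_jW_2^2(\mu_j,\bar\mu)
&=\sum_j\lambda_j\bE|X_j-\bar X|^2+\bE|\bar X-Y|^2\\
&\ge\sum_j\lambda_jW_2^2(\mu_j,\rho)+\bE|\bar X-Y|^2.
\end{align*}
Since $\bar\mu$ is a minimizer, $Y=\bar X$ almost surely. The map $x\mapsto|x|^2-|x-z|^2$ is affine, and $\bE|X_j-Z|^2\ge W_2^2(\mu_j,\nu)$. Hence
\[
F_\nu(\bar\mu)=\bE\bigl[|Y|^2-|Y-Z|^2\bigr]
=\sum_j\lambda_j\bE\bigl[|X_j|^2-|X_j-Z|^2\bigr]
\le\sum_j\lambda_jF_\nu(\mu_j).\qedhere
\]
\end{proof}

\begin{remark}
The identity $Y=\bar X$ is the usual fixed-point property of barycenters \cite{AC,ABCM}. Up to an additive constant, $F_\nu$ is twice the maximal covariance with $\nu$. Its convexity along couplings is a form of the semiconcavity of $W_2^2$; see \cite[Section 7.3]{AGS} and \cite{PS}. Its monotonicity in convex order, a closely related property, appears in \cite{AJ,Carlier,WZ}.
\end{remark}

\section{Proof of main results}\label{sec:proof}

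For $s\ge t$, define the row-stochastic matrices
\[
P(s,t)=\mathbf W(s-1)\cdots\mathbf W(t),\qquad P(t,t)=I.
\]
Assumptions (A1) and (A2) enter only through the next lemma. The lemma and its counting argument come from linear consensus theory; see \cite{HB,Lorenz}.

\begin{lemma}\label{lem:network}
For each $t\in\bN_0$ and all sufficiently large $s$, every entry of $P(s,t)$ is at least $\delta^{n-1}$.
\end{lemma}

\begin{proof}
Fix $j\in\cV$ and let $x(s)$ be the $j$-th column of $P(s,t)$, so that $x(s+1)=\mathbf W(s)x(s)$. Let $S(s)=\{i:x_i(s)>0\}$, and let $m(s)$ be the smallest positive entry of $x(s)$. Initially $S(t)=\{j\}$ and $m(t)=1$.

The set $S(s+1)$ consists of the agents having a neighbor in $S(s)$ at time $s$. Thus $S(s+1)\supset S(s)$, and $m(s+1)\ge\delta\,m(s)$ by (A1). If $S(s+1)=S(s)$, then no link of the undirected graph $\cG(s)$ joins $S(s)$ to its complement. In that case each agent in $S(s)$ averages only positive entries, so $m(s+1)\ge m(s)$.

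The set $S(s)$ grows at most $n-1$ times, so $m(s)\ge\delta^{n-1}$ for all $s\ge t$. Once it has reached its final value, no link ever joins it to its complement. By (A2), that final value is $\cV$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For any fixed $\nu\in\cP_2(\bR^d)$, Lemma \ref{lem:jensen} gives $F_\nu(\mu_k(t+1))\le\sum_iw_{ki}(t)F_\nu(\mu_i(t))$ for all $k$ and $t$. The weights are nonnegative, so by iteration
\begin{equation}\label{eq:iterate}
F_\nu(\mu_k(s))\le\sum_{i\in\cV}P_{ki}(s,t)\,F_\nu(\mu_i(t))\qquad\text{for } k\in\cV,\ s\ge t.
\end{equation}
For each $s$, choose an agent $k(s)$ whose state $\nu_s=\mu_{k(s)}(s)$ has second moment $\Vmax(s)$. Apply \eqref{eq:iterate} with $k=k(s)$ and $\nu=\nu_s$. The left side is $F_{\nu_s}(\nu_s)=\Vmax(s)$, and on the right $F_{\nu_s}(\mu_i(t))\le\Vmax(t)-W_2^2(\mu_i(t),\nu_s)$. Therefore
\begin{equation}\label{eq:key}
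\sum_{i\in\cV}P_{k(s)i}(s,t)\,W_2^2(\mu_i(t),\nu_s)\le\Vmax(t)-\Vmax(s)\qquad\text{for } s\ge t.
\end{equation}

The left side of \eqref{eq:key} is nonnegative, so $\Vmax$ is nonincreasing and has a limit $\Vmax(\infty)\ge0$. Put
\[
\varepsilon_t=\Bigl(\delta^{1-n}\bigl(\Vmax(t)-\Vmax(\infty)\bigr)\Bigr)^{1/2},
\]
so that $\varepsilon_t\to0$. For each $t$, \eqref{eq:key} and Lemma \ref{lem:network} give
\begin{equation}\label{eq:cauchy}
W_2(\mu_i(t),\nu_s)\le\varepsilon_t\qquad\text{for all } i\in\cV \text{ and all sufficiently large } s.
\end{equation}
In particular, $W_2(\nu_s,\nu_{s'})\le2\varepsilon_t$ for all sufficiently large $s$ and $s'$. Hence $(\nu_s)$ is a Cauchy sequence, and it converges in $W_2$ to some $\mu^*\in\cP_2(\bR^d)$. Letting $s\to\infty$ in \eqref{eq:cauchy} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:JJ}]
The first limit follows from Theorem \ref{thm:main} and the triangle inequality. The second follows because $W_p\le W_2$ for $p\le2$, by H\"older's inequality.
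\end{proof}

\section{Conclusion}\label{sec:conclusion}

The semiconcavity of $W_2^2$ has the wrong sign for showing that the agents stay close to a given measure as time advances. It has the right sign for showing that earlier states are close to a later one, up to the second moment lost in between. This is the content of \eqref{eq:key}, and consensus follows because only a finite amount of second moment can be lost. The argument recovers both theorems of \cite{JJ}, and shows that their assumptions of absolute continuity, higher moments and bounded communication intervals can all be dropped.

\end{document}
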